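\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem*{itheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Hash}{\mathsf{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{H_{\infty}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Strong Chain Rules for Min-Entropy after Extraction, with Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-entropy can be split among the blocks of a classical source by conditioning on spoiled bits. With quantum side information this fails, because an adversary can be in a superposition of knowing different blocks. We show that a strong splitting rule does hold once each block has passed through a quantum-proof extractor with its own independent seed.

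Let $X_1,\ldots,X_t$ be $n$-bit blocks with joint min-entropy at least $nt-\Delta$ given a finite-dimensional quantum system $E$. Take any quantum-proof strong $(k,\epsilon)$-extractor such that $\kappa=k+3\log(1/\epsilon)+6$ is less than $n$. Then the outputs, the seeds and $E$ are $O(t\sqrt{n\epsilon})$-close to a \emph{classical mixture} of states, in each of which all but at most $\Delta/(n-\kappa)$ outputs are uniform and independent of everything else. As a bound for all extractors, this count is optimal up to rounding and an additive $O(1+\log(1/\epsilon))$ in $\kappa$. For two-universal hashing to $m$ bits we get $\kappa=m+2\log(1/\epsilon)+5$ and error $t\epsilon$.

Without side information we prove a similar bound for every strong extractor, with error $(2t+1)\epsilon$. This answers the question of Guan, Wichs and Zhandry (\emph{TCC 2023}) whether every extractor is a multi-instance extractor.

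We give two applications. The first is multi-user one-time encryption that is secure, with an inefficient simulator, against bounded quantum storage followed by exposure of all keys. The second determines, up to a factor $1+o(1)$ and a small change in the error, the one-way quantum communication complexity of any relation composed with a superlogarithmic inner product gadget. The answer is the gadget length times the \emph{classical} non-adaptive query complexity.
\end{abstract}

\section{Introduction}

\subsection{Chain Rules under Spoiling}

If blocks $X_1,\ldots,X_t$ have joint Shannon entropy rate $\alpha$, the chain rule distributes this entropy among them. For min-entropy the same can be done only after conditioning on auxiliary information. The splitting lemma of \cite{DFRSS} does so for two blocks. Sk\'orski \cite{Sko} and Dziembowski, Kazana and Zdanowicz \cite{DKZ} study many blocks, with the aim of exhibiting a block source given a few \emph{spoiled} bits. Among the motivations in \cite{Sko} are the bounded storage model and oblivious transfer.

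\subsection{Need for Chain Rules after Extraction}

In such applications each block is typically turned into a key $Y_i=\Ext(X_i,S_i)$, where $S_i$ is a fresh public seed. One would like about $\alpha t$ of the keys to be uniform, even given the seeds and all the other keys. Guan, Wichs and Zhandry \cite{GWZ} call this \emph{multi-instance extraction}. Spoiling meets two obstacles here.

First, a block-source structure protects $Y_i$ only against earlier blocks. The later keys may together be much longer than $X_i$, so they cannot be treated as leakage. Multi-instance extraction was proved for particular code-based extractors \cite{GWZ} and for universal hashing \cite{DSWZ}. Whether it holds for every extractor was left open in \cite{GWZ}.

Second, spoiling fails against quantum side information, as a simple folklore example shows. Let $X_1,X_2$ be independent uniform $n$-bit strings and let $E$ hold
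\[
\tfrac{1}{\sqrt2}\bigl(|1\rangle|X_1\rangle+|2\rangle|X_2\rangle\bigr).
\]
Then $\Hm(X_1X_2|E)\geqslant n-1$. Since $E$ is pure given $X_1X_2$, any classical spoiled information is independent of $E$ given $X_1X_2$. Whatever its value, measuring $E$ reveals each block with probability $1/2$. So neither block has more than one bit of min-entropy.

\subsection{Our Contribution}

We remove both obstacles. The superposition in the example cannot be eliminated from the source, but after extraction it is indistinguishable from a classical choice. This holds for any number of blocks, provided that the extractor error is small enough.

\begin{itheorem}[Informal: splitting after extraction]
Let $X_1,\ldots,X_t$ be $n$-bit blocks, arbitrarily correlated with each other and with a finite-dimensional quantum system $E$. Apply a quantum-proof strong $(k,\epsilon)$-extractor to every block, with independent seeds. Up to error $O(t\sqrt{n\epsilon})$, there is a classical random set $J$, independent of the seeds, such that
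\begin{enumerate}[(a)]
\item the outputs outside $J$ are uniform given $J$, $E$, the seeds and the outputs in $J$;
\item every possible value $T$ of $J$ has low entropy in the original source: $\Hm(X_T|E)\leqslant (k+3\log(1/\epsilon)+6)\,|T|$.
\end{enumerate}
\end{itheorem}

Theorem~\ref{thm:main} is the precise version. If the joint min-entropy rate is $\alpha$ and $k+\log(1/\epsilon)=o(n)$, then $(\alpha-o(1))t$ outputs are uniform. The number of blocks enters only through the error, so it may be far larger than their length. Quantum-proofness is a necessary assumption already for one block, as some extractors fail against quantum side information \cite{GKKRW}. For sources without side information, Theorem~\ref{thm:classical} covers all strong extractors, and there $J$ is a function of the source.

\subsubsection{Our Tools}

\paragraph{Duality and a resolvent expansion}
We do not construct $J$. By the minimax theorem it is enough to bound one distinguisher at a time. If a distinguisher does better on the real source than on every ideal one, a certain operator has a large eigenvalue. We expand its spectral projector with the integral formula behind the Davis--Kahan theorem \cite{DK}. Each step of the expansion brings in new blocks. Once these blocks have high joint entropy, the term is bounded by a guessing probability. The recursion is similar in spirit to Combes--Thomas estimates \cite{CT}. This proves the theorem for universal hashing.

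\paragraph{Comparison with a random function}
We show that any two inputs which can be told apart after a quantum-proof $(k,\epsilon)$-extractor can be told apart almost as well after a random function with $k+2\log(1/\epsilon)$ output bits. The loss is additive, so the blocks can be switched from the random function to the extractor one by one. The proof uses Gaussian compression, as in proofs of Grothendieck's inequality; see \cite{BFS} for earlier uses of that inequality for extractors.

\subsection{Related Works}

The closest results are those of \cite{GWZ,DSWZ}. They concern classical adversaries and specific families of extractors. For quantum side information, K\"onig and Renner \cite{KR} split a state into a \emph{superposition} of block sources. That suffices for sampling, but gives no classical set $J$. The analysis of oblivious transfer in \cite{DFRSS} splits with respect to classical information and then subtracts the size of the quantum memory. The protocol of \cite{KWW} avoids splitting by means of interactive hashing.

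When \emph{every} nonempty set of blocks has high entropy, nothing needs to be split. Results for that situation are known from multipartite decoupling and convex splitting \cite{CW,CGB}, and our expansion \eqref{eq:expand} into mean-zero terms is of the kind used there. The partition in the proof of Theorem~\ref{thm:classical} is the density-restoring partition of \cite{GLMWZ,GPW}; the new step in that proof is the passage to an arbitrary extractor. We take the question from \cite{Sko}, but use none of its statements.

\subsection{Applications}

Multi-instance extraction was introduced to limit mass surveillance \cite{GWZ}. An adversary who stores a small fraction of the ciphertext data, and later obtains all keys, should learn only about that fraction of the messages. Theorem~\ref{thm:enc} proves this against quantum storage for one-time symmetric encryption, with an inefficient simulator.

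Theorem~\ref{thm:lift} shows that quantum messages give essentially no advantage in one-way protocols for relations composed with a sufficiently long inner product gadget. Mande, Sanyal and Sherif \cite{MSS} proved a quantum lower bound for total outer functions and a deterministic one for partial functions. Their gadgets may have constant length. Ours must have at least logarithmic length, and Remark~\ref{rem:forr} shows that this is unavoidable for partial functions.

\subsection{Organization}

Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:lemmas} contains three lemmas on operators. The chain rules are stated and proved in Section~\ref{sec:main} and applied in Section~\ref{sec:app}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

Logarithms are binary, $\X=\{0,1\}^n$, $[t]=\{1,\ldots,t\}$, and $0<\epsilon<1$. For $x\in\X^t$ and $T\subseteq[t]$ we write $x_T=(x_i)_{i\in T}$. All Hilbert spaces are finite-dimensional, and all constants in $O(\cdot)$ are absolute. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. Inequalities between Hermitian operators refer to the semidefinite order, and $A_+$ is the positive part of $A$.

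\subsection{Distances, Entropies}

A \emph{cq-state} of a classical variable $X$ and a quantum system $E$ is a family $\rho=(\rho_x)$ of positive semidefinite operators on $E$ with total trace $1$. Its marginal is $\rho_E=\sum_x\rho_x$. Two states $\rho,\rho'$ are \emph{$\delta$-close} if $\frac12\|\rho-\rho'\|_1\leqslant\delta$. Equivalently, $\tr M(\rho-\rho')\leqslant\delta$ for all $0\leqslant M\leqslant I$.

\begin{definition}[Conditional min-entropy \cite{Ren,KRS}]
The quantity $2^{-\Hm(X|E)}$ is the maximum of $\sum_x\tr(M_x\rho_x)$ over operators $M_x\geqslant0$ with $\sum_xM_x\leqslant I$.
\end{definition}

We use two immediate consequences. Guessing the missing blocks at random shows that, for $X$ on $\X^t$,
\begin{equation}\label{eq:marginal}
\Hm(X_T|E)\geqslant \Hm(X|E)-n(t-|T|).
\end{equation}
If $X$ is uniform on $\X^t$ and independent of a classical variable $C$, and $Q$ consists of $\Delta$ qubits, then
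\begin{equation}\label{eq:storage}
\Hm(X|QC)\geqslant nt-\Delta.
\end{equation}

\subsection{Randomness Extractors}

A \emph{seeded function} is a map $\F:\X\times\mathcal S\to\{0,1\}^m$. Its seed $S$ is uniform on the finite set $\mathcal S$ and independent of the source and the side information. It is \emph{two-universal} if $\Pr[\F(x,S)=\F(x',S)]\leqslant2^{-m}$ whenever $x\neq x'$.

\begin{definition}[Extractors]
A seeded function $\Ext$ is a \emph{quantum-proof strong $(k,\epsilon)$-extractor} if $(S,\Ext(X,S),E)$ is $\epsilon$-close to $(S,U_m,E)$ whenever $\Hm(X|E)\geqslant k$. Here $U_m$ is uniform and independent of $(S,E)$, and $0\leqslant k\leqslant n$. It is a \emph{strong $(k,\epsilon)$-extractor} if this holds for trivial $E$.
\end{definition}

\subsection{Ideal Sources}

We add a symbol $\bot$ to the alphabet, standing for a block whose output is perfectly random. Let $\Omega=\mathcal S\times\{0,1\}^m$. For $x\in\X$ let $p_x$ be the distribution of $(S,\F(x,S))$ on $\Omega$, and let $p_\bot$ be uniform on $\Omega$. For $w\in(\X\cup\{\bot\})^t$ put
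\[
p_w=p_{w_1}\times\cdots\times p_{w_t},\qquad J(w)=\{i:w_i\neq\bot\}.
\]
For a family $\Theta=(\Theta_w)$ of operators on $E$ define
\[
\F^t(\Theta)=\sum_{v\in\Omega^t}|v\rangle\langle v|\otimes\sum_w p_w(v)\Theta_w .
\]
A cq-state $\rho$ on $\X^t$ is such a family, with $\rho_w=0$ if $w$ contains $\bot$. Then $\F^t(\rho)$ is the joint state of $t$ independent seeds, the $t$ outputs and $E$.

\begin{definition}[Splitting]\label{def:split}
Let $\rho$ be a cq-state of $X=(X_1,\ldots,X_t)$ and $E$. A set $T\subseteq[t]$ is \emph{$\kappa$-weak} if $\Hm(X_T|E)\leqslant\kappa|T|$ in the state $\rho$. In particular, the empty set is weak. A \emph{$\kappa$-ideal source for $\rho$} is a cq-state $\tau$ on $(\X\cup\{\bot\})^t$ such that $\tau_E=\rho_E$, and $\tau_w=0$ unless $J(w)$ is $\kappa$-weak.

The function $\F$ is \emph{$(\kappa,\delta)$-splitting for $t$ blocks} if every $\rho$ has a $\kappa$-ideal source $\tau$ such that $\F^t(\rho)$ and $\F^t(\tau)$ are $\delta$-close.
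\end{definition}

The state $\F^t(\tau)$ is a mixture over $w$, with weights that do not depend on the seeds. In the component $w$, the outputs outside $J(w)$ are uniform and independent of everything else. We call the blocks in $J(w)$ \emph{exposed}.

\section{Auxiliary Lemmas}\label{sec:lemmas}

The first lemma is the standard solution of a Sylvester equation, as used in perturbation theory \cite{DK,Bha}.

\begin{lemma}[Spectral projectors]\label{lem:sylvester}
Let $A,A_0$ be Hermitian with $A_0\leqslant0$. For $\eta>0$ let $\Pi_\eta$ be the spectral projector of $A$ on $[\eta,\infty)$. Then
\[
\Pi_\eta=\int_0^\infty e^{-uA}\,\Pi_\eta\,(A-A_0)\,e^{uA_0}\,du,
\]
where $\|e^{-uA}\Pi_\eta\|\leqslant e^{-u\eta}$ and $\|e^{uA_0}\|\leqslant1$. Moreover $A\leqslant A_+=\int_0^\infty\Pi_\eta\,d\eta$.
\end{lemma}
\begin{proof}
The norm bounds and the last statement follow by diagonalization. The integrand is minus the derivative of $e^{-uA}\Pi_\eta e^{uA_0}$, which equals $\Pi_\eta$ at $u=0$ and tends to $0$ as $u\to\infty$.
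\end{proof}

Write $p_x=(1+g_x)p_\bot$, so that $g_x(s,y)=2^m\mathbf 1[\F(x,s)=y]-1$. The next lemma is the only property of universal hashing that we need.

\begin{lemma}[Bessel inequality]\label{lem:bessel}
Let $\F$ be two-universal, $\lambda=2^{m+1}$, and $V\subseteq[t]$. Let $M(v)$, for $v\in\Omega^V$, be Hermitian operators of norm at most $1$. Then, for uniform $v$,
\[
\sum_{x\in\X^V}\Bigl(\E_v\Bigl[M(v)\prod_{i\in V}g_{x_i}(v_i)\Bigr]\Bigr)^2\leqslant\lambda^{|V|}I .
\]
\end{lemma}
\begin{proof}
We have $\E[g_xg_{x'}]=2^m\Pr[\F(x,S)=\F(x',S)]-1$. So the Gram matrix of the functions $g_x$ is $(2^m-1)I-Q$, where $Q$ is symmetric with nonnegative entries. A Gram matrix is positive semidefinite, so the largest eigenvalue of $Q$ is at most $2^m-1$. By the Perron--Frobenius theorem $\|Q\|\leqslant2^m-1$, and the Gram matrix has norm at most $\lambda$.

The Gram matrix of the products $\prod_i g_{x_i}$ is a tensor power of this one. Hence $\sum_x|\E[\varphi\prod_ig_{x_i}]|^2\leqslant\lambda^{|V|}\E|\varphi|^2$ for every scalar function $\varphi$ on $\Omega^V$. Apply this to the coordinates of $M(v)\xi$, for a unit vector $\xi$, and add up.
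\end{proof}

The definition of an extractor concerns positive matrices. We extend it to rectangular matrices, with a bound that does not involve the larger dimension.

\begin{lemma}[Rectangular side information]\label{lem:rect}
Let $\F$ be a quantum-proof strong $(k,\epsilon)$-extractor. Let $A_x$, for $x\in\X$, be complex $d\times r$ matrices with $d\geqslant r$ and $\|A_x\|\leqslant a$. Then
\[
e(A):=\sum_{v\in\Omega}\Bigl\|\sum_x\bigl(p_x(v)-p_\bot(v)\bigr)A_x\Bigr\|_1\leqslant6\epsilon\sum_x\|A_x\|_1+O(\sqrt n\,2^kra).
\]
\end{lemma}
\begin{proof}
Suppose first that $d=r$ and $A_x\geqslant0$, and put $\alpha=\sum_x\tr A_x$. If $\alpha>2^kra$, then $A/\alpha$ is a cq-state with guessing probability at most $ra/\alpha<2^{-k}$, so $e(A)\leqslant2\epsilon\alpha$. Otherwise $e(A)\leqslant2\alpha\leqslant2^{k+1}ra$.

A general square matrix $A_x$ is a combination, with coefficients $\pm1,\pm i$, of the positive and negative parts of its real and imaginary parts. These four matrices have norm at most $\|A_x\|$ and total trace at most $2\|A_x\|_1$. So for $r\times r$ matrices
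\begin{equation}\label{eq:square}
e(A)\leqslant4\epsilon\sum_x\|A_x\|_1+2^{k+3}r\max_x\|A_x\|.
\end{equation}

Now let $G$ be an $r\times d$ matrix of independent centered complex Gaussians of variance $1/r$. We claim that every $d\times r$ matrix $Z$ satisfies
\begin{equation}\label{eq:gauss}
2^{-1/2}\|Z\|_1\leqslant\E\|GZ\|_1\leqslant\|Z\|_1 .
\end{equation}
The upper bound follows from the singular value decomposition, because $\E\|G\xi\|\leqslant1$ for unit vectors $\xi$. For the lower bound write $Z=U|Z|$, where $U$ is a $d\times r$ isometry and $|Z|=(Z^*Z)^{1/2}$. Then $G_0=GU$ is an $r\times r$ matrix of independent Gaussians of the same variance, and $\|GZ\|_1\geqslant\tr(|G_0||Z|)$. By unitary invariance $\E|G_0|=(\E\varsigma)I$, where $\varsigma$ is a uniformly chosen singular value of $G_0$. Wick's formula gives $\E\varsigma^2=1$ and $\E\varsigma^4=2$. H\"older's inequality $\E\varsigma^2\leqslant(\E\varsigma)^{2/3}(\E\varsigma^4)^{1/3}$ then gives $\E\varsigma\geqslant2^{-1/2}$, proving \eqref{eq:gauss}.

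It is standard that $\E\|G_0\|=O(1)$ and $\Pr[\|G_0\|>\E\|G_0\|+u]\leqslant e^{-u^2}$ for $u\geqslant 0$ \cite{Ver}. A union bound over the $2^n$ values of $x$ yields $\E\max_x\|GA_x\|=O(a\sqrt n)$. Finally, $e(A)\leqslant\sqrt2\,\E\,e(GA)$ by the lower bound in \eqref{eq:gauss}. Apply \eqref{eq:square} to the square matrices $GA_x$ and take expectations, using the upper bound in \eqref{eq:gauss}.
\end{proof}

\section{Main Result}\label{sec:main}

\subsection{Chain Rule}

\begin{theorem}[Splitting after extraction]\label{thm:main}
For all $n,t\geqslant1$ and $0<\epsilon<1$ the following hold.
\begin{enumerate}[(a)]
\item Every two-universal function with $m$ output bits is $(\kappa,t\epsilon)$-splitting for $t$ blocks, with
\[
\kappa=m+2\log(1/\epsilon)+5.
\]
\item Every quantum-proof strong $(k,\epsilon)$-extractor on $n$-bit inputs is $(\kappa,O(t\sqrt{n\epsilon}))$-splitting for $t$ blocks, with
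\[
\kappa=k+3\log(1/\epsilon)+6.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Number of uniform outputs]\label{cor:count}
In either case of Theorem~\ref{thm:main}, the ideal source has the following properties.
\begin{enumerate}[(a)]
\item If $\kappa<n$ and $\Hm(X|E)\geqslant nt-\Delta$, it always exposes at most $\Delta/(n-\kappa)$ blocks.
\item If $\Hm(X|E)>\kappa t$, it never exposes all the blocks.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:marginal}, a weak set $T$ satisfies $n|T|-\Delta\leqslant\kappa|T|$, which gives (a). In (b) the set $[t]$ is not weak. Both arguments apply to every $\kappa$-ideal source.
\end{proof}

Without side information we can drop quantum-proofness and obtain the exposed set by spoiling.

\begin{theorem}[Every extractor is a multi-instance extractor]\label{thm:classical}
Let $\Ext$ be a strong $(k,\epsilon)$-extractor on $n$-bit inputs, with $k$ an integer, and let $\kappa=k+2\log(1/\epsilon)+5$. For every random variable $X$ on $\X^t$ there are a collection $\mathcal B$ of disjoint subsets of $\X^t$ and sets $J_B\subseteq[t]$, for $B\in\mathcal B$, such that
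\begin{enumerate}[(a)]
\item $X$ lies in a member of $\mathcal B$ with probability at least $1-\epsilon$;
\item $X_{J_B}$ is constant on $B$, and its unconditioned min-entropy is at most $\kappa|J_B|+\log(1/\epsilon)$;
\item given $X\in B$, replacing the outputs outside $J_B$ by independent uniform strings changes the distribution of $(S_i,\Ext(X_i,S_i))_{i\in[t]}$ by at most $2t\epsilon$. Here the seeds $S_i$ are independent.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\Hm(X)\geqslant\alpha nt$ and $\kappa<n$. By (b) and \eqref{eq:marginal}, at least
\[
\frac{(\alpha n-\kappa)t-\log(1/\epsilon)}{n-\kappa}
\]
outputs can be replaced by uniform strings, with total error $(2t+1)\epsilon$. Their positions are a function of $X$. This is multi-instance extraction as defined in \cite{GWZ}.
\end{remark}

The thresholds cannot be lowered, apart from the logarithmic and constant terms.

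\begin{proposition}[Optimality]\label{prop:opt}
Let $1\leqslant q\leqslant t$. In each of the cases below there is a classical source of min-entropy $nt-\Delta$ whose seeds and outputs are at distance at least $1/2$ from those of any source on $(\X\cup\{\bot\})^t$ that always exposes fewer than $q$ blocks.
\begin{enumerate}[(a)]
\item For every seeded function with $1\leqslant m\leqslant n$ output bits, with $\Delta=q(n-m+1)$.
\item For some quantum-proof strong $(k,\epsilon)$-extractor, with $\Delta=q(n-k+k_0)$. Here $k_0=\lceil2\log(1/\epsilon)\rceil$, and $k$ is any integer with $k_0\leqslant k\leqslant n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take independent blocks, the first $q$ uniform on a set $R\subseteq\X$ and the others uniform on $\X$. Test whether each of the first $q$ outputs lies in the image of $R$ under its seed. The real source always passes. If these images have size at most $2^{m-1}$, a source that always exposes fewer than $q$ blocks passes with probability at most $1/2$.

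For (a) take $|R|=2^{m-1}$. For (b) let $\Ext(x,s)$ be the inner product of $s$ with the last $n-k+k_0$ bits of $x$. These bits have conditional min-entropy at least $k_0$ when the whole input has at least $k$. So $\Ext$ is a quantum-proof strong $(k,\epsilon)$-extractor, by the leftover hash lemma \cite{Ren}. Let $R$ consist of the strings in which these bits are zero.
\end{proof}

\subsection{Proof for Universal Hashing}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $t\epsilon\leqslant1$. Fix $\rho$ and put
\[
\lambda=2^{m+1},\qquad\theta=\sqrt{\lambda2^{-\kappa}}=\epsilon/4,\qquad\zeta=(1+\theta)^t-1\leqslant t\epsilon/2 .
\]
A \emph{test} is a family of operators $0\leqslant M(v)\leqslant I$ on $E$, indexed by $v\in\Omega^t$. It defines the operators $N(w)=\sum_vp_w(v)M(v)$.

\begin{claim}[Dual form]\label{cl:dual}
It suffices to prove that
\begin{equation}\label{eq:goal}
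\sum_{x\in\X^t}\tr\rho_x\bigl(N(x)-\Gamma\bigr)\leqslant2\zeta
\end{equation}
for every test and every Hermitian $\Gamma$ such that $N(w)\leqslant\Gamma$ whenever $J(w)$ is weak.
\end{claim}
\begin{proof}
The distance between $\F^t(\rho)$ and $\F^t(\tau)$ is the maximum over tests of $\sum_x\tr\rho_xN(x)-\sum_w\tr\tau_wN(w)$. This expression is affine in the test and in $\tau$, and both range over nonempty compact convex sets. By the minimax theorem we may choose $\tau$ after the test. For a fixed test, semidefinite programming duality gives
\[
\max_{\tau\text{ ideal}}\sum_w\tr\tau_wN(w)=\inf\{\tr\rho_E\Gamma:\ \Gamma\geqslant N(w)\text{ whenever }J(w)\text{ is weak}\}.
\]
There is no duality gap, because the program on the right is strictly feasible.
\end{proof}

Fix a test and such a $\Gamma$. For $x\in\X^t$, let $N_J(x)$ be the value of $N$ at the string that agrees with $x$ on $J$ and is $\bot$ elsewhere. For disjoint $J,V\subseteq[t]$ and uniform $v\in\Omega^t$ put
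\[
D_{J,V}(x)=\E_v\Bigl[M(v)\prod_{i\in J}\bigl(1+g_{x_i}(v_i)\bigr)\prod_{i\in V}g_{x_i}(v_i)\Bigr].
\]
This operator depends only on $x_{J\cup V}$, and $D_{J,\emptyset}=N_J$. Expanding $\prod_{i\notin J}(1+g_{x_i})$ gives
\begin{equation}\label{eq:expand}
N(x)-N_J(x)=\sum_{\emptyset\neq V\subseteq[t]\setminus J}D_{J,V}(x).
\end{equation}
For fixed $x_J$, integrating out the coordinates of $v$ outside $V$ averages $M$ against a probability distribution. Lemma~\ref{lem:bessel} therefore gives
\begin{equation}\label{eq:column}
\sum_{x_V}D_{J,V}(x)^2\leqslant\lambda^{|V|}I\qquad\text{for every }x_J.
\end{equation}

For an operator-valued function $K$ on $\X^t$ define the seminorm
\[
\|K\|_\rho=\Bigl(\sum_x\tr K(x)\rho_xK(x)^*\Bigr)^{1/2}.
\]
Pointwise products satisfy $\|LK\|_\rho\leqslant\max_x\|L(x)\|\cdot\|K\|_\rho$. Let $\mathcal K_J$ be the set of functions $K$ that depend only on $x_J$ and satisfy $\sum_{x_J}K^*K\leqslant\lambda^{|J|}I$.

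Fix $\eta\geqslant\zeta$. Let $\Pi_\eta(x)$ be the spectral projector of $N(x)-\Gamma$ on $[\eta,\infty)$, and put
\[
\Phi(J)=\sup_{K\in\mathcal K_J}\|\Pi_\eta K\|_\rho .
\]

\begin{claim}[Sets of high entropy]\label{cl:strong}
If $J$ is not weak, then $\Phi(J)\leqslant\theta^{|J|}$.
\end{claim}
\begin{proof}
For $K\in\mathcal K_J$, the operators $\lambda^{-|J|}K^*K$, indexed by $x_J$, form a strategy for guessing $X_J$. So
\[
\|\Pi_\eta K\|_\rho^2\leqslant\|K\|_\rho^2\leqslant\lambda^{|J|}2^{-\Hm(X_J|E)}\leqslant\theta^{2|J|}.\qedhere
\]
\end{proof}

\begin{claim}[Weak sets]\label{cl:weak}
If $J$ is weak, then $\Phi(J)\leqslant\eta^{-1}\sum_{\emptyset\neq V\subseteq[t]\setminus J}\Phi(J\cup V)$.
\end{claim}
\begin{proof}
Since $J$ is weak, $N_J(x)-\Gamma\leqslant0$ for all $x$. Apply Lemma~\ref{lem:sylvester} pointwise, with $A=N-\Gamma$ and $A_0=N_J-\Gamma$. By \eqref{eq:expand}, every $K\in\mathcal K_J$ satisfies
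\[
\Pi_\eta K=\sum_{V\neq\emptyset}\int_0^\infty\bigl(e^{-uA}\Pi_\eta\bigr)\,\Pi_\eta K_{V,u}\,du,\qquad K_{V,u}=D_{J,V}\,e^{uA_0}K .
\]
The function $K_{V,u}$ depends only on $x_{J\cup V}$, and its factor $e^{uA_0}K$ depends only on $x_J$. So \eqref{eq:column} gives
\[
\sum_{x_V}K_{V,u}^*K_{V,u}\leqslant\lambda^{|V|}K^*e^{2uA_0}K\leqslant\lambda^{|V|}K^*K .
\]
Summing over $x_J$ shows that $K_{V,u}\in\mathcal K_{J\cup V}$. The triangle inequality now yields $\|\Pi_\eta K\|_\rho\leqslant\sum_{V\neq\emptyset}\int_0^\infty e^{-u\eta}\Phi(J\cup V)\,du$.
\end{proof}

We show that $\Phi(J)\leqslant\theta^{|J|}$ for all $J$, by downward induction on $|J|$. For a set that is not weak, this is Claim~\ref{cl:strong}. For a weak set, Claim~\ref{cl:weak} and the induction hypothesis give the stronger bound
\[
\Phi(J)\leqslant\eta^{-1}\theta^{|J|}\sum_{\emptyset\neq V\subseteq[t]\setminus J}\theta^{|V|}\leqslant(\zeta/\eta)\,\theta^{|J|},
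\]
where the sum is empty if $J=[t]$.

The empty set is weak, and the constant function $I$ belongs to $\mathcal K_\emptyset$. Hence $\sum_x\tr\rho_x\Pi_\eta(x)\leqslant\zeta^2/\eta^2$ for every $\eta\geqslant\zeta$. For smaller $\eta$ this sum is at most $1$. By the last statement of Lemma~\ref{lem:sylvester},
\[
\sum_x\tr\rho_x\bigl(N(x)-\Gamma\bigr)\leqslant\int_0^\infty\min\{1,\zeta^2/\eta^2\}\,d\eta=2\zeta,
\]
which is \eqref{eq:goal}.
\end{proof}

\subsection{Proof for Quantum-Proof Extractors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first study a single block. Let $p_x,p_\bot$ be the distributions defined by $\Ext$. Let $M(v)$, for $v\in\Omega$, be Hermitian operators of norm at most $1$ on an arbitrary finite-dimensional space. For $w\in\X\cup\{\bot\}$ put
\[
N(w)=\sum_vp_w(v)M(v),\qquad D(w)=N(w)-N(\bot).
\]
Thus $\|N(w)\|\leqslant1$ and $\|D(w)\|\leqslant2$. Let $\mu=48n\epsilon$.

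\begin{claim}[Second moments]\label{cl:moment}
If $\tr\sigma=1$ and $0\leqslant\omega_x\leqslant\sigma$ for all $x\in\X$, then
\[
\sum_x\tr\omega_x\bigl(D(x)^2-\mu I\bigr)\leqslant O(n^{3/2}2^k).
\]
\end{claim}
\begin{proof}
For $j\geqslant0$ let $P_j$ be the spectral projector of $\sigma$ on $(2^{-j-1},2^{-j}]$, and let $r_j$ be its rank. Then $\sum_jr_j2^{-j}\leqslant2$. Put
\[
q_{ij}=\sum_x\tr\bigl(D(x)P_i\omega_xP_jD(x)\bigr).
\]
Each $\omega_x$ is supported within the support of $\sigma$, so $\sum_{i,j}q_{ij}=\sum_x\tr\omega_xD(x)^2$.

For a diagonal term take $A_x=D(x)P_j\omega_xP_j$. By the definition of $D$ we have $q_{jj}=\sum_x\tr D(x)A_x\leqslant e(A)$. Restricted to the range of $P_j$, the matrices $A_x$ have $r_j$ columns. They satisfy $\|A_x\|\leqslant2^{1-j}$ and $\|A_x\|_1\leqslant2\tr P_j\omega_x$. Lemma~\ref{lem:rect}, summed over $j$, gives
\[
\sum_jq_{jj}\leqslant12\epsilon\sum_x\tr\omega_x+O(\sqrt n\,2^k).
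\]
By the Cauchy--Schwarz inequality, $|q_{ij}|\leqslant(q_{ii}+q_{jj})/2$. So the pairs with $|i-j|<2n$ contribute at most $4n\sum_jq_{jj}$.

For the other pairs, note that $P_i\omega_xP_j$ has rank at most $r_i$ and norm at most $2^{-(i+j)/2}$. Their contribution is at most
\[
2\sum_i\sum_{j\geqslant i+2n}2^n\cdot4\,r_i2^{-(i+j)/2}=O\Bigl(\sum_ir_i2^{-i}\Bigr)=O(1).\qedhere
\]
\end{proof}

\begin{claim}[Approximating the test]\label{cl:approx}
There are Hermitian operators $B(x)$, for $x\in\X$, such that
\[
\|D(x)-B(x)\|\leqslant2\sqrt{2\mu},\qquad\Bigl\|\sum_xB(x)^2\Bigr\|=O(n^{3/2}2^k/\mu).
\]
\end{claim}
\begin{proof}
Consider the semidefinite program that minimizes $\nu$ subject to
\[
W_x\geqslant0,\qquad W_x\geqslant D(x)^2-\mu I,\qquad\sum_xW_x\leqslant\nu I .
\]
It is strictly feasible, and its dual is the maximization over $\sigma$ and $(\omega_x)$ in Claim~\ref{cl:moment}. So it has a solution with $\nu=O(n^{3/2}2^k)$.

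Let $Q_x$ be the spectral projector of $W_x$ on $(\mu,\infty)$, let $Q_x^\perp=I-Q_x$, and put $B(x)=Q_xD(x)Q_x$. From $Q_x^\perp D(x)^2Q_x^\perp\leqslant2\mu I$ we get $\|D(x)Q_x^\perp\|\leqslant\sqrt{2\mu}$. Since $D(x)-B(x)=D(x)Q_x^\perp+Q_x^\perp D(x)Q_x$, the first bound follows. The second follows from $B(x)^2\leqslant4Q_x\leqslant4W_x/\mu$.
\end{proof}

Let $\ell=\lceil k+2\log(1/\epsilon)\rceil$. Let $\Hash$ be the seeded function whose seed is a uniformly random map $h:\X\to\{0,1\}^\ell$ and whose output is $h(x)$. It is two-universal, and it appears only in the analysis.

\begin{claim}[Comparison]\label{cl:compare}
Every family $\Theta=(\Theta_w)_{w\in\X\cup\{\bot\}}$ of Hermitian operators on a finite-dimensional space satisfies
\[
\|\Ext^1(\Theta)\|_1\leqslant\|\Hash^1(\Theta)\|_1+O(\sqrt{n\epsilon})\sum_w\|\Theta_w\|_1 .
\]
\end{claim}
\begin{proof}
Choose $M$ above so that $\|\Ext^1(\Theta)\|_1=\sum_w\tr\Theta_wN(w)$. Take $B$ from Claim~\ref{cl:approx}, set $B(\bot)=0$, and define
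\[
L(h,z)=N(\bot)+\sum_{x\in\X}c_xB(x),\qquad c_x=\mathbf 1[h(x)=z]-2^{-\ell}.
\]
Fix $w$, and let $\E_w$ be the expectation over the seed $h$ and the output $z$ of $\Hash$ on input $w$. The coefficients $c_x$ with $x\neq w$ are independent, with mean $0$ and variance at most $2^{-\ell}$. Hence
\[
R:=L-N(\bot)-B(w)=-2^{-\ell}B(w)+\sum_{x\neq w}c_xB(x)
\]
satisfies $\E_wR^2\leqslant2^{-\ell}\sum_xB(x)^2\leqslant O(n\epsilon)I$. We have $L-N(w)=R+B(w)-D(w)$. So there is $\beta=O(\sqrt{n\epsilon})$ such that
\begin{equation}\label{eq:beta}
\bigl(\E_w\|(L-N(w))\xi\|^2\bigr)^{1/2}\leqslant\beta\|\xi\|\qquad\text{for every $w$ and every fixed vector }\xi .
\end{equation}

The operator $L$ may have large norm, so we clip its eigenvalues to $[-1,1]$:
\[
M'(h,z)=L-(L-I)_++(-L-I)_+ .
\]
Apply Lemma~\ref{lem:sylvester} with $A=L-I$ and $A_0=N(w)-I\leqslant0$. For a unit vector $\xi$, the vectors $e^{uA_0}\xi$ are not random and have norm at most $1$. Minkowski's inequality and \eqref{eq:beta} therefore give $\E_w\|\Pi_\eta\xi\|^2\leqslant\min\{1,\beta^2/\eta^2\}$. Integrating over $\eta$ yields $0\leqslant\E_w(L-I)_+\leqslant2\beta I$. The same argument, applied to $-L$ and $-N(w)$, yields $0\leqslant\E_w(-L-I)_+\leqslant2\beta I$. Also $\|\E_wL-N(w)\|\leqslant\beta$ by \eqref{eq:beta}.

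Altogether $\|\E_wM'-N(w)\|\leqslant3\beta$ for every $w$. The operators $M'(h,z)$ do not depend on $w$ and have norm at most $1$. Hence $\sum_w\tr(\Theta_w\,\E_wM')\leqslant\|\Hash^1(\Theta)\|_1$, and the claim follows.
\end{proof}

Now let $\rho$ be a cq-state with $t$ blocks. Apply part (a) to $\Hash$, with $\sqrt\epsilon$ in place of $\epsilon$. Since $\ell+\log(1/\epsilon)+5\leqslant\kappa$, we obtain a $\kappa$-ideal source $\tau$ with $\|\Hash^t(\rho-\tau)\|_1\leqslant2t\sqrt\epsilon$.

For $0\leqslant i\leqslant t$, let $d_i$ be the trace norm of the operator obtained from $\rho-\tau$ by applying $\Ext$ to the first $i$ blocks and $\Hash$ to the rest. To compare $d_i$ with $d_{i-1}$, process all blocks except the $i$-th, and regard their seeds and outputs as part of the side information. This leaves a Hermitian family $(\Theta_w)$, indexed by the $i$-th block, with $\sum_w\|\Theta_w\|_1\leqslant2$. Claim~\ref{cl:compare} gives $d_i\leqslant d_{i-1}+O(\sqrt{n\epsilon})$. Therefore $\|\Ext^t(\rho-\tau)\|_1=d_t=O(t\sqrt{n\epsilon})$.
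\end{proof}

\subsection{Proof for Arbitrary Extractors and Classical Sources}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
We build the partition as in \cite{GLMWZ,GPW}. Start with $R=\X^t$. While $\Pr[X\in R]\geqslant\epsilon$, choose an inclusion-maximal set $J$, possibly empty, for which some value $a$ satisfies
\[
\Pr[X_J=a\mid X\in R]\geqslant2^{-\kappa|J|}.
\]
Add $B=\{x\in R:x_J=a\}$ to $\mathcal B$, put $J_B=J$, and remove $B$ from $R$. Part (a) holds when the process stops. Part (b) holds because $\Pr[X_J=a]\geqslant\epsilon2^{-\kappa|J|}$.

For (c), condition on $X\in B$. The outputs in $J_B$ then depend only on their own seeds, so we may ignore them. Number the other blocks $1,\ldots,t'$, where we may assume $t'\geqslant1$. By the maximality of $J_B$, no nonempty set of these blocks is $\kappa$-weak in the conditioned source.

Let $h_1,\ldots,h_{t'}$ be independent uniformly random \emph{surjective} linear maps from $\{0,1\}^n$ to $\{0,1\}^k$. This family is two-universal, as its collision probability is $(2^{n-k}-1)/(2^n-1)\leqslant2^{-k}$. Consider the pairs
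\[
(S_j,\Ext(X_j,S_j))\ \text{ for }j\leqslant i,\qquad(h_j,h_j(X_j))\ \text{ for }j>i.
\]
Let $d_i$ be their distance from the \emph{ideal} distribution, in which all seeds and outputs are independent and uniform. Theorem~\ref{thm:main}(a) gives $d_0\leqslant t'\epsilon$, since the only weak set is empty. It remains to show that $d_i\leqslant d_{i-1}+\epsilon$.

Write the tuple that defines $d_{i-1}$ as $(W,Z)$, where $Z=h_i(X_i)$ and $W$ is everything else, including $h_i$. Let $(W',Z')$ have the ideal distribution. Draw $X'$ from the conditional distribution of $X_i$ given that $(W,Z)$ takes the value $(W',Z')$. If that value has probability zero, let $X'$ be any preimage of $Z'$ under the map $h_i$ recorded in $W'$. A preimage exists by surjectivity.

Then $(W',X')$ is $d_{i-1}$-close to $(W,X_i)$. Given any value of $W'$, the string $h_i(X')=Z'$ is uniform on $k$ bits, so $X'$ has min-entropy at least $k$. The seed $S_i$ is independent of $(W,X_i)$. Hence $(W,S_i,\Ext(X_i,S_i))$ is $(d_{i-1}+\epsilon)$-close to $(W',S_i,U_m)$. Discarding $h_i$ gives $d_i\leqslant d_{i-1}+\epsilon$, and so $d_{t'}\leqslant2t\epsilon$.
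\end{proof}

\section{Applications}\label{sec:app}

\subsection{Mass Surveillance with Bounded Quantum Storage}

We use the one-time encryption scheme from \cite{Dzi,GWZ}. A key is a uniform pair $(s,u)\in\mathcal S\times\{0,1\}^m$. A message $z\in\{0,1\}^m$ is encrypted as
\[
(x,\ \F(x,s)\oplus u\oplus z),\qquad x\text{ uniform on }\X .
\]
Each of $t$ users encrypts one message under an independent key. The adversary processes all ciphertexts in an arbitrary way, but keeps only a register $Q$ of $\Delta$ qubits. It then receives all the keys. Its \emph{view} consists of $Q$ and the keys.

\begin{theorem}[Few messages are exposed]\label{thm:enc}
Let $\F$ be $(\kappa,\delta)$-splitting for $t$ blocks, with $\kappa<n$. For every such adversary there is a simulator, not necessarily efficient, with the following property. It draws a classical set $J$ of size at most $\Delta/(n-\kappa)$, independently of the messages, and reads only the messages in $J$. For every message vector, its output is $\delta$-close to the adversary's view.
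\end{theorem}

\begin{remark}[Short seeds]
By Theorem~\ref{thm:main}(b), one may use any quantum-proof strong extractor with small enough error and entropy threshold. Trevisan's extractor is quantum-proof and has seed length polylogarithmic in $n/\epsilon$ \cite{DPVR}.
\end{remark}

\begin{proof}
Fix the messages $z_i$. Let $(X_i,C_i)$ be the ciphertexts and $Y_i=\F(X_i,S_i)$. The variables $X,C,S$ are uniform and independent, and the pads equal $u_i=C_i\oplus Y_i\oplus z_i$. Put $E=(Q,C)$. The state $\rho$ of $(X,E)$ does not depend on the messages, and $\Hm(X|E)\geqslant nt-\Delta$ by \eqref{eq:storage}.

Let $\tau$ be the ideal source from Definition~\ref{def:split}. As in Corollary~\ref{cor:count}(a), it exposes at most $\Delta/(n-\kappa)$ blocks. The view is obtained from $\F^t(\rho)$ by reading $C$, computing the pads and discarding $C$ and $Y$. The same operation applied to $\F^t(\tau)$ gives a $\delta$-close state. In its component $w$, the pads outside $J(w)$ are uniform and independent of the rest, whatever the messages are. So the simulator draws $w$ with probability $\tr\tau_w$, reads the messages in $J(w)$, and prepares this component.
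\end{proof}

\subsection{One-Way Quantum Communication}

Let $f\subseteq\{0,1\}^t\times\mathcal O$ be a relation in which every input has a valid output; partial functions are a special case. In the problem $f\circ\mathsf{IP}_b$, Alice holds $x_1,\ldots,x_t\in\{0,1\}^b$ and Bob holds $y_1,\ldots,y_t\in\{0,1\}^b$. Bob must give a valid output for the string $z$ with $z_i=\langle x_i,y_i\rangle\bmod2$.

Let $Q^{\to}_\gamma$ be the least number of qubits in a single message from Alice to Bob that achieves worst-case error $\gamma$, with public coins and no shared entanglement. Let $R^{\mathrm{na}}_\gamma(f)$ be the least number of queries of a classical randomized non-adaptive algorithm for $f$ with worst-case error $\gamma$.

\begin{theorem}[Lifting]\label{thm:lift}
For every such relation $f$, all $\gamma\geqslant0$ and $0<\delta<1$, and every integer $b>2\log(t/\delta)+7$,
\[
\bigl(b-2\log(t/\delta)-7\bigr)\,R^{\mathrm{na}}_{\gamma+\delta}(f)\ \leqslant\ Q^{\to}_\gamma(f\circ\mathsf{IP}_b)\ \leqslant\ b\,R^{\mathrm{na}}_\gamma(f).
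\]
\end{theorem}
\begin{proof}
For the upper bound, the public coins select the queries and Alice sends the corresponding blocks.

For the lower bound let $n=b-1$, and take a protocol with $\Delta$ qubits. The function $\F(x,s)=\langle x,s\rangle\bmod2$ on $n$-bit strings is two-universal. By Theorem~\ref{thm:main}(a), it is $(\kappa,\delta)$-splitting with $\kappa=2\log(t/\delta)+6$.

Given $z$, choose $X,S$ uniformly and put $Y_i=\F(X_i,S_i)$. Give Alice the blocks $(X_i,1)$ and Bob the blocks $(S_i,Y_i\oplus z_i)$. The inner products equal $z$, so Bob answers correctly with probability at least $1-\gamma$. Let $E$ consist of the message and the public coins. The state of $(X,E)$ does not depend on $z$, and $\Hm(X|E)\geqslant nt-\Delta$ by \eqref{eq:storage}.

Bob's answer is computed from $(E,S,Y\oplus z)$. Passing to the ideal source changes its distribution by at most $\delta$. In the component $w$, that distribution depends only on $z_{J(w)}$, and $|J(w)|\leqslant\Delta/(n-\kappa)$. A classical algorithm can therefore draw $w$, query $J(w)$, and sample the answer. Thus $R^{\mathrm{na}}_{\gamma+\delta}(f)\leqslant\Delta/(n-\kappa)$.
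\end{proof}

\begin{remark}[Logarithmic gadgets are necessary]\label{rem:forr}
Suppose that Alice sends $t^{-1/2}\sum_i|i\rangle|x_i\rangle$. Bob applies the Hadamard transform to the second register, adds $y_i$ to it controlled on $i$, and measures it. With probability $2^{-b}$ he sees zero and is left with $t^{-1/2}\sum_i(-1)^{z_i}|i\rangle$. A constant number of copies of this state solve the Forrelation problem, which needs $\Omega(\sqrt t/\log t)$ classical queries \cite{AA}. The protocol costs $O(2^b(b+\log t))$ qubits. So no lower bound of the form $\Omega(R^{\mathrm{na}}(f))$ holds for all partial functions when $b\leqslant0.49\log t$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Relative to quantum side information, min-entropy cannot be split among blocks by spoiling. After blockwise extraction with independent seeds it splits as if the adversary had chosen a low-entropy set of blocks classically, with a nearly optimal threshold. Our proof obtains this choice from the minimax theorem and does not make it efficiently samplable. We also do not know whether the error $O(t\sqrt{n\epsilon})$ for general quantum-proof extractors can be reduced to the $O(t\epsilon)$ that we obtain for hashing and for classical sources.

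\end{document}
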